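# Passivity-based control of bridge converters with arbitrary references: Global convergence, saturation and derivative action

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity-based controller (PBC) of a power converter is computed from a reference that is rarely an equilibrium of the actual circuit. With bounded modulation indices, a reference error can leave the closed loop without any equilibrium. We determine what the converter does in that case. We treat averaged bridge converters with freewheeling diodes, interconnected by a linear, strictly dissipative circuit with constant sources, and any reference with positive dc voltages. There are four results. First, the reference determines a unique steady state of the circuit, saturated or not. Second, the saturated decentralized PI-PBC drives all currents and voltages to this state, from every initial condition and for all positive scalar gains, even when its integrators diverge. Third, a derivative action inside the saturation can create periodic solutions even with an exact reference, contrary to a published claim. An anti-windup realization with a filtered derivative converges for all positive gains, with a uniform exponential bound if the leg currents are independent. Fourth, for every single-input switching matrix of rank greater than two, the rank of a bridge, uniqueness fails in some circuit. Explicit formulas are given for a boost converter and a multi-terminal HVDC system.

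**Abbreviations:** mPI, monotone proportional integral; mPLID, monotone proportional leaky integral derivative; cPID, conditioned PID; GES, globally exponentially stable; HVDC, high-voltage direct-current.

## 1 Introduction

### 1.1 Motivation

The attraction of PID passivity-based control is that it stabilizes a power converter globally for all positive gains. This guarantee assumes that the reference is an assignable equilibrium. Loads and sources change without notice, so the controller normally runs with a wrong reference, and the signal that it feeds back need not be the passive output of the actual steady state.

Zonetti, Bergna-Diaz, Ortega and Monshizadeh [1] studied this situation and found narrow robustness margins. In their boost converter benchmark, doubling the load current leaves no admissible equilibrium, and the corresponding responses are not reported. They introduce instead a leakage in the integrator, subject to inequalities that involve the unknown equilibrium.

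This leaves open what the controller without leakage does *beyond* its margin. In a network, saturation of one converter changes the load seen by the others, so one might expect oscillations, or several final states depending on the gains and the past. We show that for bridge converters neither occurs. Two physical constraints are used: the modulation indices are bounded, and the freewheeling diodes keep the dc voltages nonnegative.

### 1.2 Existing literature

Passivity of the incremental converter model goes back to Sanders and Verghese [2]. Global stability of the PI-PBC was proved in [3] and extended to HVDC networks in [4]. Observer-based and discrete-time versions appear in [5] and [6]. These results use an assignable reference, either known or recovered by estimation.

The closest work is [1]. For an unsaturated converter with $n$ states and an input matrix of rank $n-1$, it proves convergence to a multiple $\gamma$ of a wrong reference, provided that $\gamma>0$. The same conclusion is given for one HVDC terminal with a line, and an extension to networks is indicated in a remark. Our weighting of the controller storage functions generalizes that rescaling. The treatment of saturation in [1, Sec. 6] assumes that an equilibrium exists.

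For general plants, Vanspranghe et al. [7] prove global convergence of projected integral control under incremental passivity and for feasible references. Simpson-Porco [8] describes infeasible regulation by a variational inequality, as we do, for low gain and a monotone steady-state map. These results do not cover our problem, because with a wrong reference the steady-state map need not be monotone, even for the boost converter.

We borrow several tools. The storage function of Section 4 is the Fenchel coupling of learning theory [9], whose link with passivity is studied in [10]. The anti-windup scheme of Section 5 is the conditioning technique of [11]. Cross-terms in Lyapunov functions are used as in [1, 12].

### 1.3 Contributions

We consider linear, strictly dissipative circuits with constant sources, containing any number of averaged bridges with diodes and compact convex modulation sets. The reference is only required to have positive dc voltages.

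- **C1)** We define an operating point that allows for saturation and for collapsed dc links. We prove that it exists and that its currents and voltages are unique. For independent leg currents, we find exactly when it has zero output error and positive dc voltages.
- **C2)** We prove that under the saturated decentralized PI-PBC, with scalar gains for each bridge, the circuit converges globally to this point. No rank condition, bound on the reference error or existence of an equilibrium is needed.
- **C3)** We show that the nominal stability claim of [1, Sec. 6] fails with derivative action, for the saturation map used there. We then prove global convergence for a conditioned PID-PBC, with a uniform exponential bound when the leg currents are independent.
- **C4)** We prove that, among single-input converters, no switching matrix of rank greater than two gives uniqueness for all surrounding circuits.

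Section 2 introduces the model. Sections 3 to 6 establish C1 to C4 in order. Section 7 contains two applications and Section 8 the conclusions.

**Notation.** The Euclidean norm is $|x|$, and $|x|_P^2:=x^\top Px$. The Euclidean projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $N_{\mathcal C}$ is its normal cone. References carry a subscript $\star$, steady-state values carry a bar, and $\tilde s:=s-\bar s$. The imaginary unit is $\mathrm j$, and $(\cdot)^*$ is the conjugate transpose. The letters $c,c'$ denote positive constants that may change between lines. Differential relations hold almost everywhere.

## 2 Modelling of bridge converters & preliminary analysis

Let $z\in\mathbb R^n$ collect the inductor currents and capacitor voltages. The circuit contains $N$ *bridges*. Bridge $k$ has $m_k$ legs on a common dc link. Its leg currents, dc voltage and input matrix are
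$$
i_k:=A_k^\top z\in\mathbb R^{m_k},\qquad v_k:=b_k^\top z\in\mathbb R,\qquad g_k(z):=v_kA_k-b_ki_k^\top ,
$$
with constant $A_k\in\mathbb R^{n\times m_k}$ and $b_k\in\mathbb R^n$. With $g:=[g_1\ \cdots\ g_N]$, the averaged model is
$$
M\dot z=f(z,u)+\sum_k b_kd_k,\qquad f(z,u):=(\mathcal J_0-\mathcal R)z+E+g(z)u, \tag{1}
$$
$$
u_k\in\mathcal U_k,\qquad v_k\ge0,\qquad d_k\ge 0,\qquad v_kd_k=0 . \tag{2}
$$
Here $M$ and $\mathcal R$ are symmetric positive definite, $\mathcal J_0$ is skew-symmetric, and the source vector $E$ is constant. Each modulation set $\mathcal U_k\subset\mathbb R^{m_k}$ is nonempty, compact and convex. The current $d_k$ flows through the ideal freewheeling diodes, which conduct when the dc voltage would otherwise reverse. We write
$$
\mathcal U:=\prod_k\mathcal U_k,\qquad \mathcal Z:=\{z: v_k\ge0\ \forall k\},\qquad \mathcal H(z):=\tfrac12|z|_M^2 .
$$

While the dc voltages are positive, (1) is the model of [1] in co-energy variables, with switching matrices $ab_k^\top-b_ka^\top$, where $a$ is a column of $A_k$. The class contains the boost, Ćuk, SEPIC and two-level voltage source converters with bidirectional switches, and networks of these. If $\mathcal U_k$ is a box, the bridge may also be treated as $m_k$ one-leg bridges with the same $b_k$.

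Throughout, the reference $z_\star\in\mathbb R^n$ is **any vector with $v_{k\star}>0$ for all $k$**. The controller of bridge $k$ is driven by the estimated passive output
$$
y_k:=g_k(z_\star)^\top z=v_{k\star}i_k-v_ki_{k\star}. \tag{3}
$$
The following assumption is used only where it is mentioned.

**Assumption 1 (Independent leg currents).** The matrix $A:=[A_1\ \cdots\ A_N]$ has full column rank, and $A^\top b_k=0$ for all $k$.

The second condition is automatic when the $i_k$ are combinations of inductor currents and the $v_k$ are combinations of capacitor voltages.

Our analysis rests on the next identity.

**Proposition 1 (Incremental power of a bridge).** *If $(z,u,d)$ and $(\bar z,\bar u,\bar d)$ satisfy (2), then*
$$
\tilde z^\top\big[g_k(z)u_k-g_k(\bar z)\bar u_k+b_k\tilde d_k\big]\le\frac{\bar v_k}{v_{k\star}}\,\tilde u_k^\top y_k-\frac{v_k}{v_{k\star}}\,\tilde u_k^\top\bar y_k , \tag{4}
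$$
*with equality when $d_k=\bar d_k=0$.*

**Proof.** We have $z^\top g_k(z)=\bar z^\top g_k(\bar z)=0$ and $z^\top g_k(\bar z)=-\bar z^\top g_k(z)$. Hence
$$
\tilde z^\top[g_k(z)u_k-g_k(\bar z)\bar u_k]=z^\top g_k(\bar z)\tilde u_k=\tilde u_k^\top(\bar v_ki_k-v_k\bar i_k).
$$
By (3), $\bar v_ky_k-v_k\bar y_k=v_{k\star}(\bar v_ki_k-v_k\bar i_k)$. The diode term is $\tilde v_k\tilde d_k=-v_k\bar d_k-\bar v_kd_k\le0$. ∎

**Remark 1 (Well-posedness).** If $\mathcal C$ is closed and convex and $F$ is Lipschitz, then $\dot\chi\in F(\chi)-N_{\mathcal C}(\chi)$ has a unique locally absolutely continuous solution on $[0,\infty)$ from each point of $\mathcal C$ [13, Ch. III]. The diode terms allowed by (2) form exactly the cone $-N_{\mathcal Z}(z)$. Thus the closed loops with the controllers (11) and (17) below have this form in the coordinates $M^{1/2}z$. Their vector fields are locally Lipschitz and, since $u$ is bounded, of linear growth. Also $z^\top b_kd_k=0$. Truncation and Gronwall's inequality then give a unique global solution for every $z(0)\in\mathcal Z$ and every initial controller state.

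## 3 The operating point and exact robustness margins

An integrator driven by $-y_k$ stops changing $u_k$ if $y_k=0$, or if it pushes $u_k$ against the boundary of $\mathcal U_k$. Accordingly, we call $(\bar z,\bar u,\bar d)$ an *operating point* if it satisfies (2) and
$$
f(\bar z,\bar u)+\sum_kb_k\bar d_k=0,\qquad (u_k-\bar u_k)^\top\bar y_k\ge0\quad\forall u_k\in\mathcal U_k,\ \forall k. \tag{5}
$$
No controller gain appears in this definition.

**Proposition 2 (Existence and uniqueness).** *For every $E$ an operating point exists, and its component $\bar z=\bar z(E)$ is unique. Moreover,*
$$
|\bar z(E')-\bar z(E)|_{\mathcal R}\le|E'-E|_{\mathcal R^{-1}},\qquad |\bar z-z_\star|_{\mathcal R}\le\min_{u\in\mathcal U}|f(z_\star,u)|_{\mathcal R^{-1}} . \tag{6}
$$

**Proof.** For fixed $u\in\mathcal U$, the map $f(\cdot,u)$ is affine. Its linear part is bounded uniformly in $u$ and has symmetric part $-\mathcal R$. For small $\theta>0$, the map $z\mapsto\Pi_{\mathcal Z}(z+\theta f(z,u))$ is therefore a contraction, uniformly in $u$. Its fixed point $z(u)$ is continuous in $u$ and satisfies $f(z(u),u)\in N_{\mathcal Z}(z(u))$. This is the first condition in (5).

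By Brouwer's theorem, $u\mapsto\Pi_{\mathcal U}(u-g(z_\star)^\top z(u))$ has a fixed point $\bar u$. The fixed-point equation is the second condition in (5).

Now let $(\bar z,\bar u,\bar d)$ and $(z,u,d)$ be operating points for $E$ and $E'$. By (5), $\tilde u_k^\top\bar y_k\ge0$ and $\tilde u_k^\top y_k\le0$. Since $v_k,\bar v_k\ge0$, the right-hand side of (4) is nonpositive. Subtracting the two circuit equations and multiplying by $\tilde z^\top$ gives
$$
|\tilde z|_{\mathcal R}^2\le\tilde z^\top(E'-E).
$$
This proves the first bound in (6), and uniqueness. The second bound follows because, for each $u\in\mathcal U$, the triple $(z_\star,u,0)$ is an operating point for $E'=E-f(z_\star,u)$. ∎

From now on we fix an operating point and set
$$
\gamma_k:=\bar v_k/v_{k\star}\ge0 .
$$

**Proposition 3 (Passivity with a wrong reference).** *Every solution of (1)–(2) satisfies*
$$
\dot{\mathcal H}(\tilde z)\le-|\tilde z|^2_{\mathcal R}+\sum_k\gamma_k\,\tilde u_k^\top y_k . \tag{7}
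$$
*Under Assumption 1, the blocks $\psi_k\in\mathbb R^{m_k}$ of $\psi:=A^+M\tilde z$, where $A^+:=(A^\top A)^{-1}A^\top$, also satisfy*
$$
|\psi_k|+|\dot\psi_k-\bar v_k\tilde u_k|\le c'|\tilde z|, \tag{8}
$$
*with $c'$ independent of the solution.*

**Proof.** Subtract (5) from (1), multiply by $\tilde z^\top$ and apply (4). The term $-v_k\tilde u_k^\top\bar y_k/v_{k\star}$ is nonpositive by (2) and (5), which gives (7).

Under Assumption 1 we have $A^+b_k=0$. Multiplying the same difference by $A^+$ gives
$$
\dot\psi_k=\bar v_k\tilde u_k+\tilde v_ku_k+[A^+(\mathcal J_0-\mathcal R)\tilde z]_k ,
$$
and (8) follows because $u_k$ is bounded. ∎

The weights $\gamma_k$ in (7) are unknown to the designer. They do no harm to a decentralized controller, since the storage function of each bridge controller can be weighted separately.

**Proposition 4 (Exact margins).** *Under Assumption 1, the linear system*
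$$
(\mathcal R-\mathcal J_0)z^\circ=E+g(z_\star)\nu,\qquad g(z_\star)^\top z^\circ=0 \tag{9}
$$
*has a unique solution. Let $\gamma_k^\circ:=b_k^\top z^\circ/v_{k\star}$. The operating point has $\bar y=0$ and all $\bar v_k>0$ if and only if*
$$
\gamma_k^\circ>0\quad\text{and}\quad\nu_k\in\gamma_k^\circ\,\mathcal U_k\qquad\text{for all }k. \tag{10}
$$
*In that case $\bar z=z^\circ$. The source vectors $E$ satisfying (10) form a convex cone.*

**Proof.** The matrix $g(z_\star)$ has full column rank, because $A^+g(z_\star)$ is diagonal with entries $v_{k\star}$. If $E=0$, then (9) gives $|z^\circ|_{\mathcal R}=0$ and then $\nu=0$. Hence (9) is uniquely solvable, and its solution is linear in $E$.

Whenever $y_k=0$, we have $g_k(z)=(v_k/v_{k\star})g_k(z_\star)$. An operating point with $\bar y=0$ and positive dc voltages has $\bar d=0$, so it solves (9) with $\nu_k=\gamma_k\bar u_k$. Conversely, under (10), the choice $\bar z=z^\circ$, $\bar u_k=\nu_k/\gamma_k^\circ$, $\bar d=0$ is an operating point. Finally, (10) defines a convex cone in $(\gamma^\circ,\nu)$. ∎

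**Remark 2 (Relation with the known margin).** For one bridge with $n-1$ legs, (9) gives $z^\circ=\gamma^\circ z_\star$ with $\gamma^\circ=E^\top z_\star/|z_\star|_{\mathcal R}^2$. This is the factor $P_{\rm net}/P_{\rm loss}$ of [1, Sec. 4].

**Remark 3 (Equivalent circuit).** Consider one leg with $\mathcal U=[u_m,u_M]$. Let $e:=uv$ and $\rho:=i_\star/v_\star$. Its two port currents are $i=\rho v+y/v_\star$ and $ui=\rho e+uy/v_\star$. The first terms describe a gyrator, as in the sliding-mode designs of [14]. By (5), the remaining current $y/v_\star$ vanishes for $u_mv<e<u_Mv$ and can flow in only one direction at each limit. At steady state the controlled bridge is therefore a gyrator in parallel with a diode rectifier.

## 4 Global convergence of the mPI-PBC

Consider the monotone controller of [1], without leakage or derivative action:
$$
\dot\eta_k=-k_{I,k}\,y_k,\qquad u_k=w_k(\eta_k-k_{P,k}\,y_k). \tag{11}
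$$
The gains are scalars, and the saturation maps have the form
$$
w_k(s)=\arg\max_{p\in\mathcal U_k}\{s^\top p-h_k(p)\}, \tag{12}
$$
with $h_k$ continuous and strongly convex on $\mathcal U_k$. The maximal value $\Phi_k(s)$ is convex and differentiable, and $w_k=\nabla\Phi_k$ is monotone and Lipschitz.

The choice $h_k(p)=|p|^2/2$ gives the *hard saturation* $\Pi_{\mathcal U_k}$. The *tanh saturation* of [1],
$$
w(s)=\tfrac12(u_M-u_m)\tanh(\lambda s-u_0)+\tfrac12(u_M+u_m),\qquad\lambda>0, \tag{13}
$$
is obtained by taking for $h$ a primitive of $w^{-1}$. Diagonal gains on a box are covered by treating the legs separately.

**Proposition 5 (Global convergence of the mPI-PBC).** *Consider (1)–(2) in closed loop with (11)–(12), for any $E$, any $k_{P,k}\ge0$ and any $k_{I,k}>0$.*

*(i) Every solution satisfies*
$$
\lim_{t\to\infty}z(t)=\bar z,\qquad\int_0^\infty|\tilde z|^2dt<\infty,\qquad\lim_{t\to\infty}\frac{\eta_k(t)}{t}=-k_{I,k}\,\bar y_k .
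$$

*(ii) Suppose also that Assumption 1 holds, that every bridge is treated as one-leg, and that each $w_k$ is a hard or a tanh saturation. Suppose that $\bar u_k$ is interior to $\mathcal U_k$ for each tanh leg with $\bar v_k>0$ and $\bar y_k=0$. Then $z$ converges exponentially, with constants that may depend on the initial state.*

**Proof.** (i) Define $e_k:=w_k(\eta_k)-\bar u_k$ and
$$
S_k:=\frac{1}{k_{I,k}}\big[\Phi_k(\eta_k)-\eta_k^\top\bar u_k+h_k(\bar u_k)\big].
$$
The function maximized in (12) is strongly concave, so $S_k\ge c|e_k|^2$. Monotonicity of $w_k$ gives $(u_k-w_k(\eta_k))^\top y_k\le0$, and hence
$$
\dot S_k=-e_k^\top y_k\le-\tilde u_k^\top y_k. \tag{14}
$$
By (7), the nonnegative function $\mathcal V:=\mathcal H(\tilde z)+\sum_k\gamma_kS_k$ satisfies
$$
\dot{\mathcal V}\le-|\tilde z|^2_{\mathcal R}.
$$
Thus $\mathcal H(\tilde z)$ is bounded and integrable, and (7) gives $\dot{\mathcal H}\le c'$. If $\mathcal H\ge\delta>0$ at times $t_l\to\infty$, then $\mathcal H\ge\delta/2$ on $[t_l-\delta/(2c'),\,t_l]$, which contradicts integrability. Hence $z\to\bar z$. The last limit follows by integrating (11).

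(ii) Suppose first that $\bar y_k<0$. Then $\bar u_k$ is the upper endpoint $u_M$ of $\mathcal U_k$, and $\eta_k\to+\infty$ linearly in time. Moreover,
$$
k_{I,k}S_k=\int_{\eta_k}^\infty(u_M-w_k(s))\,ds .
$$
Indeed, both sides have the same derivative in $\eta_k$, and for $\eta_k\ge0$ the left-hand side lies between $0$ and $h_k(u_M)-h_k(w_k(\eta_k))$, which tends to zero. For both saturations it follows that $S_k(t)\le c'e^{-ct}$. The case $\bar y_k>0$ is symmetric.

Legs with $\bar v_k=0$ do not contribute to $\mathcal V$. It remains to treat $\mathcal F:=\{k:\bar v_k>0,\ \bar y_k=0\}$. For $k\in\mathcal F$ we have $S_k\le\mathcal V(0)/\gamma_k$, and we claim that $S_k\le c'e_k^2$ along the solution.

- For a hard saturation, $k_{I,k}S_k=e_k^2/2+(\eta_k-w_k(\eta_k))e_k$. The claim is clear if $\eta_k\in\mathcal U_k$ or $e_k=0$. Otherwise $e_k$ takes one of at most two nonzero constant values, and boundedness of $S_k$ suffices.
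- For a tanh saturation, $\bar u_k$ is interior. The bound on $S_k$ then confines $\eta_k$ to a compact interval containing $w_k^{-1}(\bar u_k)$. On this interval $w_k'$ is bounded above and away from zero, which gives the claim.

For $k\in\mathcal F$ we have $|y_k|\le c'|\tilde z|$, so $|\dot e_k|+|\tilde u_k-e_k|\le c'|\tilde z|$. By (8) and Young's inequality,
$$
\frac{d}{dt}(\psi_ke_k)\ge\tfrac12\bar v_ke_k^2-c'|\tilde z|^2 .
$$
For small $\varepsilon>0$, the function $\mathcal W:=\mathcal V-\varepsilon\sum_{k\in\mathcal F}\psi_ke_k$ lies between $\mathcal V/2$ and $2\mathcal V$, and
$$
\dot{\mathcal W}\le-c\Big(|\tilde z|^2+\sum_{k\in\mathcal F}e_k^2\Big).
$$
The bounds on the $S_k$ now give $\dot{\mathcal W}\le-c\mathcal W+c'e^{-ct}$. Hence $\mathcal W$, and with it $\tilde z$, decays exponentially. ∎

**Remark 4 (Convergence without an equilibrium).** Any closed-loop equilibrium is an operating point with $y=0$. If $\bar y\neq0$, there is therefore no equilibrium. The integrators with $\bar y_k\ne0$ diverge linearly, while the currents and voltages converge. Crossing the margin (10) causes an output error or a collapsed dc link, but never a sustained oscillation of the circuit or a second final state. The limit can still be far from $z_\star$, within the bound (6).

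## 5 Derivative action under saturation

For one input, the mPLID-PBC of [1, Sec. 6], with $w(u_\star)=u_\star$, is
$$
\dot x_c=-y-K_L[w(K_Ix_c)-u_\star],\qquad u=w(K_Ix_c-K_Py-K_D\dot y). \tag{15}
$$
It is stated there that an assignable reference is GES for all positive gains, and the statement is applied to the map (13). The proof replaces finite increments of $w$ by its Jacobian at the equilibrium, which is exact only for affine maps. We show that the conclusion itself fails.

Consider a one-leg version of the HVDC example of [1]:
$$
L\frac{di}{dt}=-Ri+uv-V_1,\qquad C\dot v=-Gv-ui+i_T,\qquad L_T\frac{di_T}{dt}=-R_Ti_T-v+V_2 . \tag{16}
$$

**Proposition 6 (Oscillations of the mPLID-PBC).** *Let $w$ be smooth and nondecreasing, with $w(u_\star)=u_\star\ne0$, $w'(u_\star)>0$ and $w''(u_\star)\neq0$. Fix $\ell\ge0$ and set*
$$
(L,C,L_T)=\big(1,\tfrac14u_\star^2,2u_\star^{-2}\big),\quad(R,G,R_T)=\epsilon(L,C,L_T),\quad V_1=u_\star,\quad V_2=1+\tfrac12\epsilon^2,
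$$
$$
(K_P,K_I,K_D)=(3\epsilon,8,3)/w'(u_\star),\qquad K_L=\epsilon\ell/8 .
$$
*The reference $z_\star=(0,1,G)$ is assignable, with equilibrium control $u_\star$. For every sufficiently small $\epsilon>0$, the closed loop (15)–(16) has a periodic solution with nonconstant $i$ and with $v>0$.*

For (13), the hypotheses hold whenever $u_\star$ is neither zero nor the midpoint of $[u_m,u_M]$.

**Proof.** Assignability follows by substitution, and $y=i$. Let $\mu:=1/u_\star$ and
$$
\phi(\sigma):=w\big(u_\star+\sigma/w'(u_\star)\big)-u_\star=\sigma+\kappa\sigma^2+O(\sigma^3),\qquad\kappa\ne0.
$$
Introduce $X:=(i,\nu,\theta,\xi)$ by $v=1+\mu\nu$, $i_T=G+u_\star\theta$ and $\xi=w'(u_\star)(K_Ix_c-u_\star)$. The closed loop becomes
$$
\begin{aligned}
di/dt&=-\epsilon i+\nu+(1+\mu\nu)\phi(\sigma),&\dot\theta&=-\epsilon\theta-\nu/2,\\
\dot\nu&=-\epsilon\nu-4i+4\theta-4\mu i\phi(\sigma),&\dot\xi&=-8i-\epsilon\ell\phi(\xi),
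\end{aligned}
$$
where $\sigma+3(1+\mu\nu)\phi(\sigma)=\xi-3\nu$. For $v>0$ this equation determines $\sigma$ uniquely and smoothly, with linear part $\sigma_0:=(\xi-3\nu)/4$. Expanding gives
$$
P\dot X=\Omega X-\epsilon DX+q(X)+O(|X|^3+\epsilon|X|^2),
$$
with $P:=\operatorname{diag}(4,\frac14,2,\frac18)$, $D:=\operatorname{diag}(4,\frac14,2,\frac\ell8)$ and
$$
\Omega X:=(\nu+\xi,\ \theta-i,\ -\nu,\ -i),\qquad q(X):=(\kappa\sigma_0^2+\mu\nu\sigma_0,\ -\mu i\sigma_0,\ 0,\ 0).
$$

The matrix $\Omega$ is skew-symmetric. The matrix $F:=P^{-1}\Omega$ has eigenvalues $\mathrm j$ and $2\mathrm j$, with eigenvectors
$$
\mathsf e_1=(1,-4\mathrm j,2,8\mathrm j),\qquad \mathsf e_2=(1,4\mathrm j,-1,4\mathrm j),
$$
and left eigenvectors $\mathsf e_1^*P$, $\mathsf e_2^*P$. In particular $e^{2\pi F}=I$. We compute
$$
\mathsf e_1^*P\mathsf e_1=24,\quad\mathsf e_2^*P\mathsf e_2=12,\quad r_1:=\mathsf e_1^*D\mathsf e_1=16+8\ell,\quad r_2:=\mathsf e_2^*D\mathsf e_2=10+2\ell .
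$$

Put $X=\epsilon Y$. Then $\dot Y=FY+\epsilon p(Y,\epsilon)$, where $p$ is smooth and $Pp(Y,0)=q(Y)-DY$. For the solution starting at $Y_0$, define
$$
\Delta(Y_0,\delta,\epsilon):=\frac{Y\big(2\pi(1+\epsilon\delta)\big)-Y_0}{2\pi\epsilon}.
$$
The numerator vanishes at $\epsilon=0$, so $\Delta$ extends smoothly there. By variation of constants,
$$
\Delta(Y_0,\delta,0)=\delta FY_0+\frac1{2\pi}\int_0^{2\pi}e^{-Ft}p(e^{Ft}Y_0,0)\,dt .
$$

Take $Y_0=2\operatorname{Re}(\alpha_1\mathsf e_1+\alpha_2\mathsf e_2)$, with $\alpha_1>0$ and $\alpha_2\in\mathbb C$. Since $\sigma_0(\mathsf e_1)=5\mathrm j$ and $\sigma_0(\mathsf e_2)=-2\mathrm j$, the coefficients of $e^{\mathrm jt}$ and $e^{2\mathrm jt}$ in $q(e^{Ft}Y_0)$ are
$$
(28\mu-20\kappa,\ 7\mathrm j\mu,\ 0,\ 0)\,\alpha_1\alpha_2,\qquad(20\mu-25\kappa,\ -5\mathrm j\mu,\ 0,\ 0)\,\alpha_1^2 .
$$
Multiply $\Delta(Y_0,\delta,0)=0$ by $\mathsf e_1^*P$ and by $\mathsf e_2^*P$. The terms in $\mu$ cancel, and the equation is equivalent to
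$$
(24\mathrm j\delta-r_1)\alpha_1=20\kappa\alpha_1\alpha_2,\qquad(24\mathrm j\delta-r_2)\alpha_2=25\kappa\alpha_1^2 .
$$
The first equation gives $\alpha_2=(24\mathrm j\delta-r_1)/(20\kappa)$. The imaginary and real parts of the second then read
$$
(r_1+r_2)\delta=0,\qquad r_1r_2-576\delta^2=500\kappa^2\alpha_1^2 .
$$
These have the solution $\delta=0$, $\alpha_1=\sqrt{r_1r_2/500}\,/|\kappa|$, at which their Jacobian is nonsingular. We have thus found a nondegenerate zero of $\Delta(\cdot,\cdot,0)$ in the four real unknowns $(\alpha_1,\alpha_2,\delta)$.

By the implicit function theorem the zero persists for small $\epsilon$, and it gives a periodic solution. On this solution $v=1+O(\epsilon)$, and the first harmonic of $i$ has amplitude $2\epsilon\alpha_1+O(\epsilon^2)\neq0$. ∎

**Remark 5 (Mechanism).** The integral term dominates the controller at frequency 1, and the derivative term dominates at frequency 2. The curvature of $w$ couples the two modes so that both gain energy, as in the 1:2 resonance of Cherry's example [15]. The orbit lies at distance $O(\epsilon)$ from the equilibrium, so the largest ball of attraction shrinks with the losses.

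The derivative action can be kept if the saturation is fed back to both controller states. For each bridge, omitting the index $k$, choose symmetric matrices $K_P>0$, $K_I>0$, $K_D\ge0$ and a filter constant $\tau>0$. Let $K:=K_P+K_D/\tau$. The *cPID-PBC* is
$$
\begin{aligned}
s&=\eta-K_D\zeta/\tau-Ky,&u&=\arg\min_{p\in\mathcal U_k}|p-s|_{K^{-1}},\\
r&=-y-K^{-1}(s-u),&\dot\eta&=K_Ir,\qquad\tau\dot\zeta=r-\zeta .
\end{aligned}\tag{17}
$$
While $s\in\mathcal U_k$ we have $r=-y$, and (17) is the usual PID-PBC with a filtered derivative.

**Proposition 7 (Global convergence of the cPID-PBC).** *Consider (1)–(2) in closed loop with (17), for any $E$ and any gains as above. Every solution satisfies $z(t)\to\bar z$.*

*Suppose also that Assumption 1 holds. Let $\chi$ collect $\tilde z$ and the pairs $(\eta_k-\bar u_k,\zeta_k)$ of the bridges with $\bar v_k>0$. Then*
$$
|\chi(t)|\le c'e^{-ct}|\chi(0)|, \tag{18}
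$$
*with $c,c'$ independent of the initial state. In particular, if all $\bar v_k>0$, the closed loop has a GES equilibrium, whether or not $\bar u$ is saturated.*

**Proof.** Fix a bridge and write $\tilde\eta:=\eta-\bar u$. From (17),
$$
\tilde u=\tilde\eta+K_Pr+K_D\dot\zeta. \tag{19}
$$
The optimality condition of the projection is $\tilde u^\top K^{-1}(s-u)\ge0$, that is, $\tilde u^\top r\le-\tilde u^\top y$. Let $2\lambda$ be the smallest eigenvalue of $K_P$, and define
$$
S:=\tfrac12|\tilde\eta|^2_{K_I^{-1}}+\tfrac12\zeta^\top K_D\zeta+\lambda\tau|\zeta|^2 .
$$
Using (19) and $r-\zeta=\tau\dot\zeta$, we obtain
$$
\begin{aligned}
\dot S&=\tilde u^\top r-r^\top K_Pr-\tau\dot\zeta^\top K_D\dot\zeta+2\lambda\zeta^\top(r-\zeta)\\
&\le-\tilde u^\top y-\lambda(|r|^2+|\zeta|^2).
\end{aligned}
$$

Let $\mathcal P:=\{k:\bar v_k>0\}$. The function $\mathcal V:=\mathcal H(\tilde z)+\sum_{k\in\mathcal P}\gamma_kS_k$ is a positive definite quadratic form in $\chi$. By (7),
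$$
\dot{\mathcal V}\le-c\,\mathcal D,\qquad\mathcal D:=|\tilde z|^2+\sum_{k\in\mathcal P}(|r_k|^2+|\zeta_k|^2).
$$
Convergence of $z$ follows as in Proposition 5(i).

Under Assumption 1, (8) and (19) give $|\dot\psi_k-\bar v_k\tilde\eta_k|\le c'\sqrt{\mathcal D}$ and $|\psi_k^\top\dot\eta_k|\le c'\mathcal D$ for $k\in\mathcal P$. Therefore
$$
\frac{d}{dt}(\psi_k^\top\tilde\eta_k)\ge\tfrac12\bar v_k|\tilde\eta_k|^2-c'\mathcal D .
$$
For small $\varepsilon>0$, the quadratic form $\mathcal W:=\mathcal V-\varepsilon\sum_{k\in\mathcal P}\psi_k^\top\tilde\eta_k$ is positive definite and satisfies $\dot{\mathcal W}\le-c|\chi|^2$. None of the constants depends on the solution, which proves (18). ∎

**Remark 6 (Uniformity of the rate).** For the unsaturated PID-PBC, the rate obtained in [1, Sec. 3] depends on a bound for $u$, and hence on the initial state. A uniform estimate like (18) is impossible for that controller. Indeed, $\dot{\mathcal H}(z)=-|z|_{\mathcal R}^2+E^\top z$ for every input, so $\dot x_c=-y$ has a bound independent of $x_c(0)$. Arbitrarily large integrator errors therefore cannot be halved in a fixed time.

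## 6 Necessity of the bridge structure

The nominal theory of the PI-PBC holds for arbitrary skew-symmetric switching matrices $\mathcal J_1,\dots,\mathcal J_m$. Uniqueness of the operating point does not. In this section only, let $g(z):=[\mathcal J_1z\ \cdots\ \mathcal J_mz]$, with $f$ as in (1) and $y=g(z_\star)^\top z$.

**Proposition 8 (Loss of uniqueness).** *Suppose that $p^\top\mathcal J_lq\ne0$ for some $l$ and some $p,q\in\ker g(z_\star)^\top$. Let $u_\star\in\mathbb R^m$, and let $\mathcal N$ be any neighbourhood of $(z_\star,u_\star)$. Then there exist a skew-symmetric $\mathcal J_0$, a diagonal $\mathcal R>0$ and a vector $E$ such that the equations $f(z,u)=0$, $y=0$ have two solutions in $\mathcal N$ with different $z$.*

*If $m=1$ and $\operatorname{rank}\mathcal J_1>2$, the hypothesis holds for every $z_\star$.*

**Proof.** We may assume that $p^\top\mathcal J_lq>0$. For small $\delta>0$, let $z:=z_\star+\delta p$, $z':=z_\star+\delta q$ and $u':=u_\star$. Obtain $u$ by adding $\delta$ to the $l$-th entry of $u_\star$. Both pairs lie in $\mathcal N$ and have $y=0$.

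Put $a:=z-z'$ and $b:=g(z)u-g(z')u'$. By skew-symmetry, and since $p^\top\mathcal J_lz_\star=q^\top\mathcal J_lz_\star=0$,
$$
a^\top b=\delta\,z^\top\mathcal J_lz'=\delta^3p^\top\mathcal J_lq>0 .
$$
Define
$$
\mathcal R:=\frac{a^\top b}{|a|^2}\,I,\qquad\mathcal J_0:=\frac{ab^\top-ba^\top}{|a|^2}.
$$
Then $(\mathcal J_0-\mathcal R)a+b=0$, so $f(z,u)=f(z',u')$. Choose $E$ so that this common value is zero.

For $m=1$, the kernel has codimension at most one. A skew-symmetric form that vanishes on a hyperplane has rank at most two, which proves the last claim. ∎

A skew-symmetric matrix of rank two has the form $ab^\top-ba^\top$ of a one-leg bridge. Among single-input converters, Proposition 2 therefore extends to no other nonzero switching structure.

**Remark 7 (A physical example).** Cascade two lossless boost stages, with source voltage $v_0>0$, load current $i_0$ and a *common* duty cycle $u\in[u_m,u_M]\subset(0,1)$. With $\alpha:=1-u$, the steady-state output is
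$$
y=\frac{v_{1\star}i_0-i_{2\star}v_0}{\alpha^2}+\frac{v_{2\star}i_0-i_{1\star}v_0}{\alpha}.
$$
Start from an exact reference with interior $u_\star$. Increase $i_{2\star}$ by $\delta(1-u_\star)$ and decrease $i_{1\star}$ by $\delta$, for any $\delta>0$. Then $y=\delta v_0(u_\star-u)/\alpha^2$, so both $u_m$ and $u_M$ satisfy (5). The strict signs persist under sufficiently small losses. With a separate controller for each stage, the same lossy circuit has a unique, globally attractive state by Proposition 5.

## 7 Applications

### 7.1 Dc/dc boost converter

With $\alpha:=1-u$, $u\in[u_m,u_M]\subset[0,1]$ and total conductance $G$, the model is
$$
L\frac{di}{dt}=-Ri-\alpha v+v_0,\qquad C\dot v=\alpha i-Gv-i_0+d .
$$
For constant $\alpha$ and $d=0$, the steady state is
$$
i=\frac{Gv_0+\alpha i_0}{RG+\alpha^2},\qquad v=\frac{\alpha v_0-Ri_0}{RG+\alpha^2},\qquad y=\frac{\beta-\alpha P_{\rm net}}{RG+\alpha^2}, \tag{20}
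$$
where $P_{\rm net}:=v_0i_\star-i_0v_\star$ and $\beta:=Gv_0v_\star+Ri_0i_\star$.

Assume that $v_0,i_\star>0$ and $0\le Ri_0<(1-u_m)v_0$. The sign of $y$ shows that the operating point is (20) evaluated at
$$
\bar\alpha=\begin{cases}\Pi_{[1-u_M,\,1-u_m]}(\beta/P_{\rm net}),&P_{\rm net}>0,\\[2pt] 1-u_m,&P_{\rm net}\le0 .\end{cases}
$$
Its voltage is positive, because $\beta/P_{\rm net}>Ri_0/v_0$ whenever $P_{\rm net}>0$.

The benchmark of [1] has $R=10$ mΩ, $G=50$ mS, $v_0=278$ V and $u_m=0.1$. Its reference, computed for $i_0=20$ A, is $v_\star=380$ V and $i_\star\approx53.41$ A. When the load current doubles, $P_{\rm net}\approx-351$ W and the stability condition of [1] is violated. By Proposition 5, under (11) with hard or tanh saturation, the circuit nevertheless converges exponentially to
$$
\bar i\approx61.6\ \text{A},\qquad\bar v\approx308.2\ \text{V},
$$
with $\bar u=0.1$, for all admissible gains and initial states. By Proposition 7, the same state is part of a GES equilibrium under the cPID-PBC.

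**Remark 8 (The diodes are needed).** Take $R=G=i_0=1$, $v_0=2$, $z_\star=(-5,1)$ and $\mathcal U=[0,1]$. Then (20) gives $y=(11\alpha-3)/(1+\alpha^2)$. If negative voltages were allowed, both $u=0$ and $u=1$ would satisfy (5), with $v=1/2$ and $v=-1$ respectively.

**Remark 9 (A leakage can destroy uniqueness).** With $K_P=K_D=0$, the equilibria of (15) solve $y+K_L(u-u_\star)=0$. Take $R=0.5$, $G=0.01$, $v_0=2.325$, $i_0=0$, $z_\star=(1.05,3)$, $u_\star=0.4$, $K_L=23.25$ and $\mathcal U=[0,1]$. By (20), each of $u=0.7$, $0.8$ and $0.9$ is a solution with $v>0$. The leaky design thus needs tuning conditions, such as those of [1, Sec. 5], whereas (11) and (17) need none.

### 7.2 Multi-terminal HVDC system

Consider $N$ two-level converters connected to stiff ac grids with $dq$ voltages $V_k\in\mathbb R^2$:
$$
L_k\frac{di_k}{dt}=-Z_ki_k+v_ku_k-V_k,\qquad C_k\dot v_k=-G_kv_k-u_k^\top i_k+i_{T,k}+d_k,
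$$
$$
Z_k:=\begin{bmatrix}R_k&\omega_kL_k\\-\omega_kL_k&R_k\end{bmatrix}.
$$
The currents $i_{T,k}$ are supplied by an arbitrary graph of $RL$ lines, with conductance Laplacian $\mathcal L$. All resistances and conductances are positive, and Assumption 1 holds. Propositions 5(i) and 7 therefore give global convergence for any set of local references with positive dc voltages, even if these references satisfy no power flow equation.

Let $\rho_k:=i_{k\star}/v_{k\star}$. Substituting $i_k=\rho_kv_k$ reduces (9) to
$$
\big[\mathcal L+\operatorname{diag}(G_k+R_k|\rho_k|^2)\big]v^\circ=-\operatorname{col}(\rho_k^\top V_k).
$$
By Proposition 4, all terminals settle with zero output error and positive dc voltage if and only if
$$
v_k^\circ>0\quad\text{and}\quad Z_k\rho_k+V_k/v_k^\circ\in\mathcal U_k\qquad\text{for all }k .
$$
A proposed set of references can thus be checked by solving one linear system of size $N$.

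## 8 Conclusions

For averaged bridge converters with diodes in a linear, strictly dissipative circuit with constant sources, a wrong reference with positive dc voltages does not endanger convergence of the circuit under the saturated decentralized PI-PBC. It only determines the final state, which is independent of the gains and of the initial condition. Proposition 6, Proposition 8 and Remark 9 show that this property can be lost by a derivative inside the saturation, by a switching matrix of higher rank, or by a leakage. A conditioned PID-PBC preserves it and, for independent leg currents, gives a uniform exponential bound.

Constant power loads, switching ripple and gain matrices that couple different bridges are not covered. It also remains open which nonzero derivative gains make (15) globally convergent.
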